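\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{proposition}{Proposition}
\newtheorem*{claim}{Convexity claim}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\bfb}{\mathbf{b}}
\newcommand{\bfc}{\mathbf{c}}
\newcommand{\bfx}{\mathbf{x}}

\title{Nonnegativity of Frequency Modulated Kernels:\\ A Counterexample and a Short Proof of the Sharp Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Frequency modulated (FM) kernels couple continuous and discrete variables through the spectrum of a graph Laplacian $L$.
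The main theorem of \citet{oh2021} states that $h(L)$ has nonnegative entries whenever $h$ is nonnegative, strictly decreasing and convex.
However, this theorem is false, so it has no proof at its stated strength.
It fails on the path with four vertices, and on every connected weighted graph of diameter at least three.
In this paper, we give a short proof of its sharp correction: if no simple path has more than $r\ge2$ edges, it suffices that the differences of $h$ alternate in sign up to order $r$.
Convexity is the case $r=2$.
The proof is an induction that deletes one vertex from the eigenvector equation.
It needs no constrained optimization, and it bypasses the matrix product theorem on which the closest known result, due to Micchelli and Willoughby, rests.
As a consequence, the concrete FM kernels proposed by Oh et al.\ do have the behavior claimed for them, on every graph.
\end{abstract}

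\section{Introduction}

Bayesian optimization over mixed search spaces needs kernels in which continuous and discrete variables interact.
\citet{oh2021} build such kernels by letting the distance between continuous inputs change a spectral filter on a graph of discrete inputs.
One wants the kernel value not to grow with this distance.
Their guarantee of this property is the following statement, which is their Theorem~3.2.

\begin{claim}
Let $L=U\Lambda U^T$ be the Laplacian of a connected undirected graph with nonnegative edge weights.
If $h:[0,\infty)\to\bbR$ is nonnegative, strictly decreasing and convex, then all entries of $Uh(\Lambda)U^T$ are nonnegative.
\end{claim}

The published argument minimizes an entry over two rows of $U$ and analyzes the Karush--Kuhn--Tucker conditions case by case.
We cannot offer a simpler proof of this claim, because the claim is not true.
Convexity controls $h$ up to second order, while an entry of $h(L)$ can depend on one order for each edge of a path between its two vertices.

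In this paper, \textit{(i)} we give a counterexample and locate the gap in the published argument, \textit{(ii)} we prove a corrected theorem from the spectral theorem and elementary calculus, \textit{(iii)} we show that the order it requires is optimal for every graph when the weights are arbitrary, and \textit{(iv)} we recover the applications to concrete kernels for which the claim was used.

\section{Preliminaries}

\subsection{Kernels on graphs}

For a real symmetric matrix $M=U\Lambda U^T$, with $U$ orthogonal and $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_n)$, we write $h(M)=Uh(\Lambda)U^T$, so that
\begin{equation}\label{eq:entry}
[h(M)]_{u,v}=\sum_{i=1}^n [U]_{u,i}\,h(\lambda_i)\,[U]_{v,i}.
\end{equation}
Graphs are finite and undirected, and an edge of weight zero is regarded as absent.
A path is \emph{simple} if it repeats no vertex.
Graph distance and diameter count edges and ignore weights.

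\begin{definition}[Admissible matrix]
A real symmetric matrix $M$ is \emph{admissible} if it is positive semidefinite and its off-diagonal entries are nonpositive.
The \emph{graph of $M$} joins $u\ne v$ when $[M]_{u,v}<0$.
\end{definition}

The Laplacian $L=D-A$ of a weighted graph $\calG$ and the normalized Laplacian $L^{sym}=D^{-1/2}LD^{-1/2}$ are admissible, with graph $\calG$.
Deleting row and column $v$ from an admissible matrix leaves an admissible matrix and removes $v$ from its graph.

\subsection{Frequency modulated kernels}

Let $\calV$ be the vertex set of $\calG$, and let $\Vert\cdot\Vert_\theta$ be a Euclidean norm on $\bbR^d$ with lengthscales $\theta$.
A function $f(s,t)$ of a frequency $s$ and a distance $t$ defines, on $\bbR^d\times\calV$,
\begin{equation}\label{eq:fm}
k((\bfc,u),(\bfc',v))=[f(L,\Vert\bfc-\bfc'\Vert_\theta)]_{u,v}.
\end{equation}
\citet{oh2021} impose three conditions.
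\begin{description}
\item[FM-P1] Each $f(\cdot,t)$ is positive and decreasing.
\item[FM-P2] Each $(\bfc,\bfc')\mapsto f(s,\Vert\bfc-\bfc'\Vert_\theta)$ is a positive definite kernel.
\item[FM-P3] Each difference $h_{t_1,t_2}=f(\cdot,t_1)-f(\cdot,t_2)$ with $t_1<t_2$ is positive, strictly decreasing and convex.
\end{description}
Their Theorem~3.1, that \textbf{FM-P2} makes $k$ positive definite, is correct.
As they observe, Eq.~\eqref{eq:entry} writes $k$ as a sum of positive definite kernels.

The kernel has the \emph{similarity measure behavior} if, for all $u,v$, the value in Eq.~\eqref{eq:fm} is nonincreasing in $\Vert\bfc-\bfc'\Vert_\theta$.
Equivalently, $h_{t_1,t_2}(L)$ has nonnegative entries whenever $0\le t_1<t_2$.

\section{Nonnegative Valued Kernels}

We first define the condition that replaces convexity.
Write $\nabla_\delta h(s)=h(s)-h(s+\delta)$.

\begin{definition}[$r$-monotone function]\label{def:mono}
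A function $h:[0,\infty)\to\bbR$ is \emph{$r$-monotone} if
\[
\nabla_\delta^{j}h(s)=\sum_{l=0}^j(-1)^l\binom jl h(s+l\delta)\ge0
\qquad\text{for all } s\ge0,\ \delta>0,\ 0\le j\le r.
\]
It is \emph{completely monotone} if it is $r$-monotone for every $r$.
\end{definition}

This is a finite difference form of a classical notion \citep{williamson1956}, and it assumes no regularity.
Every function allowed in the convexity claim is $2$-monotone.
For smooth $h$, the definition is equivalent to
\begin{equation}\label{eq:signs}
(-1)^jh^{(j)}\ge0\quad\text{on }[0,\infty)\quad\text{for } 0\le j\le r.
\end{equation}
One direction follows from $\delta^{-j}\nabla^j_\delta h\to(-1)^jh^{(j)}$ as $\delta\to0$.
The other follows from
\begin{equation}\label{eq:integral}
\nabla_\delta^jh(s)=\int_{[0,\delta]^j}(-1)^jh^{(j)}(s+y_1+\dots+y_j)\,dy \qquad (j\ge1),
\end{equation}
which holds as soon as $h^{(j-1)}$ is locally Lipschitz.

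\subsection{Failure of the Convexity Claim}

\begin{proposition}\label{prop:counter}
The convexity claim is false on the unweighted path with vertices $1,2,3,4$ in this order.
On the same graph, \textbf{FM-P1}, \textbf{FM-P2} and \textbf{FM-P3} do not imply the similarity measure behavior.
\end{proposition}

\begin{proof}
Let
\[
L=\begin{bmatrix}1&-1&0&0\\-1&2&-1&0\\0&-1&2&-1\\0&0&-1&1\end{bmatrix},
\qquad
h(s)=\begin{cases}s^3-49s+133,&0\le s\le4,\\ e^{4-s},&s\ge4.\end{cases}
\]
Both pieces have value $1$ and slope $-1$ at $s=4$.
The derivative $h'$ is negative and increasing, so $h$ is strictly decreasing and convex.
It is positive because it decreases to $0$.
The eigenvalues $0$, $2-\sqrt2$, $2$, $2+\sqrt2$ of $L$ lie in $[0,4]$.
Hence $h(L)=L^3-49L+133I$, and
\[
[h(L)]_{1,4}=[L^3]_{1,4}=[L]_{1,2}[L]_{2,3}[L]_{3,4}=-1.
\]
The exponential kernel $e^{-\Vert\bfc-\bfc'\Vert_\theta}$ is positive definite \citep{schoenberg1938}, so $f(s,t)=h(s)e^{-t}$ meets all three conditions.
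Yet $k((\bfc,1),(\bfc',4))=-e^{-\Vert\bfc-\bfc'\Vert_\theta}$ increases strictly with the distance.
\end{proof}

\begin{remark}
The published argument breaks at the end of Case~\textit{ii)} in Supp.~Sec.~2 of \citet{oh2021}.
Two masses $A^E$ and $A^N$ are moved independently to the corner $A^E=0$, $A^N=1/2$, and Case~\textit{i)} is applied there.
But these masses are tied by the constraint $\sum_i\lambda_i[U]_{p,i}[U]_{q,i}=0$.
Any nontrivial move to that corner makes the sum positive, whereas Case~\textit{i)} needs it to be nonpositive.
\end{remark}

\subsection{Corrected Frequency Modulation Principle}

\begin{theorem}\label{thm:main}
Let $M$ be admissible, for example the Laplacian of a weighted graph, and let $r\ge2$.
Suppose that every simple path from $u$ to $v$ in the graph of $M$ has at most $r$ edges.
Then $[h(M)]_{u,v}\ge0$ for every $r$-monotone $h$.
\end{theorem}

\begin{proof}
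\textit{Smooth $h$.}
We prove the statement under Eq.~\eqref{eq:signs} for all $r\ge0$, by induction on $r$.
If $u=v$, every term of Eq.~\eqref{eq:entry} is nonnegative.
If $u\ne v$ and $r=0$, then $u$ and $v$ lie in different components, hence in different diagonal blocks of $M$, and the entry is zero.

Let $u\ne v$ and $r\ge1$.
For $\lambda\ge0$ put
\[
h_\lambda(s)=-\int_0^1h'\big((1-y)\lambda+ys\big)\,dy,
\qquad\text{so that}\qquad
h_\lambda(s)(s-\lambda)=h(\lambda)-h(s).
\]
Differentiating under the integral shows that $h_\lambda$ satisfies Eq.~\eqref{eq:signs} with $r-1$ in place of $r$.

Let $N$ be $M$ without row and column $v$, and let $\bfb=(-[M]_{w,v})_{w\ne v}$, a nonnegative vector.
Let $\bfx_i$ be the $i$-th column of $U$ without entry $v$.
The rows other than $v$ of the $i$-th eigenvector equation read $[U]_{v,i}\,\bfb=(N-\lambda_iI)\bfx_i$.
Multiplying by $[U]_{v,i}\,h_{\lambda_i}(N)$ gives
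\[
[U]_{v,i}^2\,h_{\lambda_i}(N)\,\bfb=\big(h(\lambda_i)I-h(N)\big)[U]_{v,i}\,\bfx_i .
\]
Sum over $i$.
The rows of $U$ are orthogonal, so $\sum_i[U]_{v,i}\,\bfx_i=0$ and the term with $h(N)$ disappears.
Entry $u$ of what remains is
\begin{equation}\label{eq:delete}
[h(M)]_{u,v}=\sum_{i}\sum_{w\ne v}[U]_{v,i}^2\,[h_{\lambda_i}(N)]_{u,w}\,b_w .
\end{equation}
If $b_w>0$, a simple path from $u$ to $w$ in the graph of $N$ extends by the edge $wv$ to a simple path from $u$ to $v$.
It therefore has at most $r-1$ edges, and $[h_{\lambda_i}(N)]_{u,w}\ge0$ by induction.
So every term of Eq.~\eqref{eq:delete} is nonnegative.

\textit{General $h$.}
By Eq.~\eqref{eq:entry}, it is enough to write $h$ as a pointwise limit of smooth $r$-monotone functions.
The function $h$ is nonnegative and nonincreasing, so it is bounded and has right limits $h(s+)$.
Take a smooth probability density $\varphi$ supported in $[1,2]$, and put
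\[
g_m(s)=\int h(s+y/m)\,\varphi(y)\,dy+\big(h(0)-h(0+)\big)e^{-ms}.
\]
Both terms are smooth and $r$-monotone.
As $m\to\infty$, we have $g_m(0)\to h(0)$, and $g_m(s)\to h(s+)$ for $s>0$.
Finally, for $s>0$ and $\delta=s/m$, the drops $\nabla_\delta h$ do not increase along $0,\delta,\dots,m\delta$, since $r\ge2$.
Thus $0\le h(s)-h(s+s/m)\le(h(0)-h(s))/m$, which gives $h(s+)=h(s)$.
\end{proof}

The next theorem shows that the stronger hypothesis is unavoidable.

\begin{theorem}\label{thm:sharp}
Let $r\ge2$ and let $\calG$ be a connected weighted graph.
\begin{enumerate}
\item[(a)] If $\calG$ has diameter greater than $r$, then $h(L)$ has a negative entry for some positive, strictly decreasing, convex and $r$-monotone $h$.
\item[(b)] If $\calG$ has a simple path with more than $r$ edges, the same holds for some choice of positive weights on its edges.
\item[(c)] A function $h:[0,\infty)\to\bbR$ makes $h(L)$ entrywise nonnegative on all connected weighted graphs if and only if it is completely monotone.
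\end{enumerate}
\end{theorem}
\begin{proof}
See Supp.~Sec.~\ref{supp:sharp}.
\end{proof}

By part (c), Eq.~\eqref{eq:fm} has the similarity measure behavior on all connected weighted graphs exactly when the following replacement of \textbf{FM-P3} holds.
\begin{description}
\item[FM-P3$'$] Each $h_{t_1,t_2}$ with $0\le t_1<t_2$ is completely monotone.
\end{description}
On a fixed graph whose simple paths have at most $r\ge2$ edges, $r$-monotonicity of $h_{t_1,t_2}$ is enough.
The case $r=2$ tells us where the original claim survives.

\begin{corollary}
The convexity claim holds for all positive weights on a given connected graph if and only if the graph has no simple path with three edges.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:main} and Theorem~\ref{thm:sharp}(b) with $r=2$.
\end{proof}

With unit weights the claim survives on more graphs, including the complete graphs that \citet{oh2021} treat separately and correctly.

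\begin{proposition}\label{prop:cograph}
If an unweighted graph has no induced path on four vertices, then $h(L)$ is entrywise nonnegative for every nonnegative, nonincreasing and convex $h$.
\end{proposition}
\begin{proof}
See Supp.~Sec.~\ref{supp:cograph}.
\end{proof}

By Proposition~\ref{prop:counter}, no larger class of unweighted graphs closed under induced subgraphs has this property.

\subsection{FM kernels in practice}

\paragraph{Standard graph kernels}
The functions $e^{-\beta s}$ and $(1+\beta s)^{-1}$ are completely monotone for $\beta\ge0$.
By Theorem~\ref{thm:main}, the diffusion kernel and the regularized Laplacian kernel are nonnegative, for both $L$ and $L^{sym}$.
The random walk kernel $(aI-L^{sym})^p$, with $a\ge2$ and $p\in\mathbb N$, is a power of an entrywise nonnegative matrix.
Thus Corollary~3.2.1 of \citet{oh2021} is true.

\paragraph{Examples}
The next family is that of their Proposition~1.
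It contains the kernel \textsc{ModLap} used in their experiments.

\begin{proposition}\label{prop:family}
Let $\alpha,\beta\ge0$, let $\mu$ be a finite measure on $[0,S]$, and let $\tau:[0,S]\to[0,2]$ and $\rho:[0,S]\to\mathbb N$ be measurable.
For
\[
f(s,t)=\int_0^S\big(1+\beta s+\alpha t^{\tau(y)}\big)^{-\rho(y)}\,\mu(dy),
\]
the kernel in Eq.~\eqref{eq:fm} is nonnegative and has the similarity measure behavior on every weighted graph.
\end{proposition}

\begin{proof}
For a fixed exponent $\rho$ and $a\ge0$, let $p_a(s)=(1+\beta s+a)^{-\rho}$.
Then
\[
(-1)^jp_a^{(j)}(s)=\beta^j\,\rho(\rho+1)\cdots(\rho+j-1)\,(1+\beta s+a)^{-\rho-j}
\]
is nonnegative and nonincreasing in $a$.
So $p_a$ and $p_a-p_{a'}$ are completely monotone for $a\le a'$.
Set $a=\alpha t^{\tau(y)}$, which is nondecreasing in $t\ge0$, and integrate the inequalities of Definition~\ref{def:mono} against $\mu$.
This shows that $f(\cdot,t)$ and $h_{t_1,t_2}$ are completely monotone, and Theorem~\ref{thm:main} applies.
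\end{proof}

Their nonstationary example is $(2+\beta s-\kappa)^{-1}$, where $\kappa\in[-1,1]$ is the value of a kernel on the continuous inputs.
This is $p_{1-\kappa}$ with $\rho=1$, so the resulting kernel is nonnegative and nondecreasing in $\kappa$, as they assert.

\paragraph{Several discrete variables}
For scalability, they multiply one FM kernel per discrete variable.
A product of nonnegative nonincreasing functions of the distance is again nonnegative and nonincreasing.
Hence Proposition~\ref{prop:family} extends to these products.

\subsection{Extension to Doubly Nonnegative Matrices}\label{sec:extension}

A symmetric matrix is \emph{doubly nonnegative} if it is positive semidefinite and entrywise nonnegative.
Let $A$ be such a matrix of size $n\ge2$, and let $g$ be smooth on $[0,\infty)$ with $g^{(j)}\ge0$ for $0\le j\le n-1$.
Choose $c>\lambda_{\max}(A)$.
Then $M=cI-A$ is admissible, and all its principal submatrices have their spectra in $[0,c]$.
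The induction in Theorem~\ref{thm:main} uses $h$ only on this interval, so it applies to $h(s)=g(c-s)$ with $r=n-1$.
It shows that $g(A)=h(M)$ is doubly nonnegative.
Taking $g(x)=(x+\varepsilon)^\gamma$ and letting $\varepsilon\to0$ shows that $A^\gamma$ is doubly nonnegative for every real $\gamma\ge n-2$.
Both facts are known, as we now discuss.

\section{Related work}

The closest earlier result is Corollary~3.1 of \citet{micchelli1979}, for which we follow the accounts of \citet{bharali2008} and \citet{guillot2013}.
It states that a continuous $g\ge0$ on $[0,\infty)$ preserves the $n\times n$ doubly nonnegative matrices if and only if its divided differences of orders $1,\dots,n-1$ are nonnegative.
Up to the reflection in Sec.~\ref{sec:extension}, the sufficiency half is the case $r=n-1$ of Theorem~\ref{thm:main}, and that case should be credited to them.
Their proof expands $g(A)$ by Newton interpolation.
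It then needs a separate theorem, that the products $(A-\lambda_1I)\cdots(A-\lambda_jI)$ over increasingly ordered eigenvalues are entrywise nonnegative.
\citet{avena2013} rework the proof of that theorem with random spanning forests.
\citet{guillot2013} use the Micchelli--Willoughby result to settle the conjecture of \citet{johnson2011} on $A^\gamma$, and they note the interest of an elementary proof.

Our induction neither uses nor proves the product theorem.
It needs no interpolation polynomial, determinant or ordering of eigenvalues, and it replaces $n-1$ by the length of the longest simple path between the two vertices.
Its ingredients have precedents.
Eq.~\eqref{eq:delete} is a spectral form of the block inverse formula for the resolvent.
A similar divided difference formula is known for block triangular matrices \citep[Result~7]{bharali2008}.
Expansions along simple paths by repeated vertex deletion appear in \citet{giscard2013} and \citet{avena2013}.

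For completely monotone functions alone, nonnegativity is classical \citep{varga1968}, and such functions are used with graph Laplacians by \citet{riascos2018}.
The usual argument writes $h$ as a mixture of exponentials by Bernstein's theorem, and then uses $e^{-tL}=e^{-tc}e^{t(cI-L)}$.
That argument already covers the kernels in Proposition~\ref{prop:family}, but it does not reach convexity or any other condition of finite order.
Testing the corner entry of a tridiagonal matrix, as in Proposition~\ref{prop:counter}, is also a known device \citep{micchelli1979,johnson2011}.
We are not aware of an earlier report that the convexity claim is false.

\section{Conclusion}

The nonnegativity theorem of \citet{oh2021} is false as stated.
Its correct form asks for one order of monotonicity for each edge of a longest simple path, and it follows by induction from the single identity in Eq.~\eqref{eq:delete}.
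Over all graphs, the exact condition is complete monotonicity.
The FM kernels they propose meet this condition, so their experiments are unaffected.
New FM kernels intended for arbitrary graphs should be checked against \textbf{FM-P3$'$}.

\appendix
\section*{Supplementary Material}

The proof of Theorem~\ref{thm:main} uses nothing in this supplement.

\section{Sharpness of the corrected principle}\label{supp:sharp}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
\textit{(a)}
Choose $u,v$ at distance $r+1$, and let $c=\lambda_{\max}(L)$.
The matrix $B=cI-L$ is entrywise nonnegative, and its off-diagonal entries are the edge weights.
Hence $[B^r]_{u,v}=0$ and $[B^{r+1}]_{u,v}>0$.
With $x_+=\max(x,0)$, put
\[
q(s)=(r+1)\,c\,(c-s)_+^r-(c-s)_+^{r+1}.
\]
This function is $C^{r-1}$, vanishes for $s\ge c$, and has a Lipschitz derivative of order $r-1$.
For $0\le s<c$ and $0\le j\le r$,
\[
(-1)^jq^{(j)}(s)=\frac{(r+1)!}{(r-j)!}\,(c-s)^{r-j}\Big(c-\frac{c-s}{r+1-j}\Big)\ge0 .
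\]
So $q$ is convex, and it is $r$-monotone by Eq.~\eqref{eq:integral}.
Since $q(L)=(r+1)cB^r-B^{r+1}$, we have $[q(L)]_{u,v}<0$.
For small $\varepsilon>0$, the function $h(s)=q(s)+\varepsilon e^{-s}$ has all the required properties.

\textit{(b)}
Choose a simple path with $r+1$ edges and with ends $u,v$.
Let $L_P$ be the Laplacian of this path alone, with unit weights.
The construction in (a) gives a continuous $h$ of the required kind with $[h(L_P)]_{u,v}<0$.
In $\calG$, give weight $1$ to the edges of the path and weight $\eta>0$ to all other edges.
As $\eta\to0$, the Laplacian tends to the block diagonal matrix $L_P\oplus0$.
The map $M\mapsto h(M)$ is continuous on positive semidefinite matrices, since $h$ is a uniform limit of polynomials on each compact interval.
So the $(u,v)$ entry is negative for small $\eta$.

\textit{(c)}
Sufficiency follows from Theorem~\ref{thm:main}.
For necessity, fix $j\ge0$, $m\ge1$ and $s,\delta>0$.
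A single edge of weight $\delta/2$ has Laplacian eigenvalues $0$ and $\delta$.
The corresponding spectral projections have off-diagonal entries $1/2$ and $-1/2$.
The complete graph on $m$ vertices with weights $s/m$ has Laplacian $s(I-J/m)$, where $J$ is the all-ones matrix.
Its projections for $0$ and $s$ have diagonal entries $1/m$ and $1-1/m$.

Take the Cartesian product of this complete graph with $j$ copies of the edge.
It is a connected graph on $\{1,\dots,m\}\times\{0,1\}^j$.
Its Laplacian $L$ is the Kronecker sum of those of the factors, so eigenvalues add and entries of projections multiply.
For $u=(1;0,\dots,0)$ and $v=(1;1,\dots,1)$, we get
\[
0\le 2^j[h(L)]_{u,v}=\frac1m\,\nabla_\delta^jh(0)+\Big(1-\frac1m\Big)\nabla_\delta^jh(s).
\]
Taking $m=1$ gives $\nabla^j_\delta h(0)\ge0$, and letting $m\to\infty$ gives $\nabla^j_\delta h(s)\ge0$.
\end{proof}

\section{Unweighted graphs on which convexity suffices}\label{supp:cograph}

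We use the following theorem of \citet{seinsche1974}.
If a graph has at least two vertices and no induced path on four vertices, then either the graph or its complement is disconnected.

\begin{proof}[Proof of Proposition~\ref{prop:cograph}]
We use induction on the number $n$ of vertices, the case $n=1$ being $h(0)\ge0$.
If the graph is disconnected, then $h(L)$ is block diagonal and the induction hypothesis applies to each block.

Otherwise the vertices split into nonempty sets $\calV_1,\calV_2$, of sizes $n_1,n_2$, with all edges between them present.
Let $L_1,L_2$ be the Laplacians of the two induced subgraphs.
On vectors supported in $\calV_1$ with sum zero, $L$ acts as $L_1+n_2I$, and symmetrically for $\calV_2$.
The two remaining eigenvectors are the constant vector, with eigenvalue $0$, and $n_2\mathbf 1_{\calV_1}-n_1\mathbf 1_{\calV_2}$, with eigenvalue $n$ and squared norm $n_1n_2n$.
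For $u\in\calV_1$ and $v\in\calV_2$, this gives
\[
[h(L)]_{u,v}=\frac{h(0)-h(n)}{n}\ge0 .
\]
For $u,v\in\calV_1$, it gives
\[
[h(L)]_{u,v}=[h(L_1+n_2I)]_{u,v}+\frac1{n_1}\Big(\frac{n_1}{n}h(0)+\frac{n_2}{n}h(n)-h(n_2)\Big).
\]
The first term is nonnegative by the induction hypothesis applied to $h(\cdot+n_2)$, and the second by convexity.
The case $u,v\in\calV_2$ is symmetric.
\end{proof}

\end{document}
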